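\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\MM}{\mathbb M}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{Last-Iterate Rates for the Quasi-Newton\\ Primal-Dual Algorithm with Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Line search frees the primal-dual hybrid gradient method from the norm of the
coupling operator. Without strong convexity, the rates proved by Malitsky and
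Pock, and by Wang, Fadili and Ochs for the quasi-Newton extension, concern
averaged iterates. We study the last iterate on convex--concave problems with
bilinear coupling, for a constant primal-dual step ratio and any line search
tolerance $\delta\in(0,1)$. If the steps are bounded and the metrics have
summable variation, its residual decays at least like a power of the iteration
count $N$. If the metric and the accepted steps are constant, every exponent
below $(1-\delta)^2/2$ is valid. The classical exponent $1/2$ fails for every
$\delta$. For each large $N$ we construct a problem on which the unit step is
accepted $N$ times in the Euclidean metric, while the residual and the objective
error are at least $\frac15N^{-1/2+c\delta}$, with an absolute constant $c>0$.
For such runs the worst-case exponent is therefore $1/2-\Theta(\delta)$. If the
steps may grow without bound, the residual has no uniform rate at all, even with
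two primal variables.
\end{abstract}

\section{Introduction}

Many models in imaging and learning are solved as saddle point problems by the
primal-dual hybrid gradient method (PDHG) \cite{CP}. Its step sizes are limited
by the norm of the coupling operator, which can be expensive to compute and
pessimistic. Malitsky and Pock \cite{MP} replaced this limit by a test along the
step that is actually taken. Wang, Fadili and Ochs \cite{WFO} added a
quasi-Newton metric.

For problems without strong convexity, both papers bound the gap of an
\emph{average} of the iterates. One usually wants to return the \emph{last}
iterate, because it keeps the sparsity or low rank created by the proximal
mappings and is not held back by early iterates. For classical PDHG, the residual
of the last iterate is $O(N^{-1/2})$. The proof uses the step size limit to show
that the iteration is nonexpansive. A line search is designed to exceed that
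limit, so this proof is unavailable.

We show that the difficulty is real: the line search makes the last iterate
slower by a power of $N$ in the worst case. We also show that a polynomial rate
survives. Let $\delta\in(0,1)$ be the tolerance of the test, and let the
primal-dual step ratio be constant. Our results are as follows.
\begin{enumerate}
\item For the algorithm of \cite{WFO}, under its assumption on the metrics and
for every admissible step rule with bounded steps, the last iterate converges at
a polynomial rate (Theorem~\ref{thm:general}). No error bound or strong convexity
is needed. The exponent we obtain is small. It depends only on $\delta$ and on
the logarithm of the ratio of the extreme steps.
\item For a fixed metric and constant accepted steps, the residual is
$O(N^{-\vartheta})$ for every $\vartheta<(1-\delta)^2/2$, however far the step
exceeds the classical limit (Theorem~\ref{thm:constant}).
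\item In the same setting, no exponent above $1/2-\delta/40000$ holds uniformly
in the dimension (Theorem~\ref{thm:lower}). The loss in the exponent is thus of
exact order $\delta$. The best iterate suffers no such loss.
\item If the largest admissible step is always tried, with no cap, then the last
residual has no uniform rate (Proposition~\ref{prop:nocap}).
\end{enumerate}
To our knowledge, these are the first last-iterate rates for this line search on
general convex--concave problems, also in the Euclidean metric.

\subsection{Related Work}

\textbf{Line search.} The basic inequality in Lemma~\ref{lem:basic}(i) is due to
\cite{MP} and, with a variable metric, to \cite{WFO}. Both papers also bound the
error of the last primal iterate of an accelerated variant for strongly convex
problems. Recent work extends primal-dual line searches to general couplings
\cite{LLL} and to operators that are not Lipschitz continuous \cite{ABGR}.

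\textbf{Last iterates.} Classical PDHG is a proximal point method \cite{HY}, so
its $O(N^{-1/2})$ residual goes back to \cite{BL}; see also \cite{Davis,LY}. The
same rate holds for the extragradient method with a step below the Lipschitz
limit \cite{GLG,COZ}, and it is tight there \cite{GPDO}. These upper bounds rest
on a residual that decreases in every iteration. For methods governed by a
relative error test, the pointwise bound of \cite{MS} concerns the best iterate.
Non-ergodic rates for other preconditioned primal-dual schemes appear in
\cite{GMP}.

\textbf{Techniques.} Our Lyapunov function is a nonlinear version of Peetre's
$K$-functional \cite{BeLo}. Comparing a scheme with exact resolvent steps is a
classical device of semigroup theory \cite{Kob}, and moving comparison points are
used for the last iterate of subgradient methods in \cite{ZG}. Our averaged
inequalities resemble the transportation formula for $\varepsilon$-enlargements
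(see \cite{MS}), and the averaging resembles that of \cite{Mal}. In the lower
bound we choose the trajectory first and fit a convex function to it, as in
performance estimation \cite{THG}.

\section{Problem Setup: Saddle Points and Their Residual}

Let $X$ and $Y$ be Euclidean spaces and let $K:X\to Y$ be linear. Let $g$ and
$f^*$ be proper, closed and convex, and let $h:X\to\mathbb R$ be convex with
$L$-Lipschitz gradient. We assume that
\begin{equation}\label{eq:problem}
 \min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=\ip{Kx}{y}+g(x)+h(x)-f^*(y)
\end{equation}
has a saddle point $\hat z=(\hat x,\hat y)$. The primal objective is
$\Phi(x):=f(Kx)+g(x)+h(x)$. The saddle points are the zeros of the maximal
monotone operator
\[
 T(x,y):=\big(\partial g(x)+\nabla h(x)+K^*y\big)\times\big(\partial f^*(y)-Kx\big),
\]
and $\dist(0,T(z))$ is the \emph{residual} of $z$. For
$u=(x,y)\in\dom g\times\dom f^*$, define the convex functions
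\[
 P_u(x'):=\mathcal L(x',y)-\mathcal L(x,y),\qquad
 D_u(y'):=\mathcal L(x,y)-\mathcal L(x,y').
\]
Both $P_{\hat z}$ and $D_{\hat z}$ are nonnegative. Their sum is the primal-dual
gap used in \cite{MP,WFO}.

\section{The Quasi-Newton Primal-Dual Algorithm with Line Search}

For a positive definite $M$, write $\nm{x}_M^2=\ip{Mx}{x}$, and let $\prox^M$ be
the proximal mapping in this norm. Algorithm~\ref{alg} is the method of
\cite{WFO} with a constant step ratio $\beta$. For $M_k=I$ it is the method of
\cite{MP}, with the roles of the two variables exchanged.

\begin{algorithm}[ht]
\caption{Quasi-Newton PDHG with line search \cite{WFO}}\label{alg}
Choose $x^1\in X$, $y^0\in\dom f^*$, $\sigma_0,\beta>0$, $\theta_0\in[0,2]$ and
$\delta,\mu\in(0,1)$. For $k=1,2,\dots$:
\begin{enumerate}
\item[(i)] Choose a metric $M_k$.
\item[(ii)] Set $y^k=\prox_{\sigma_{k-1}f^*}(y^{k-1}+\sigma_{k-1}Kx^k)$.
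\item[(iii)] Pick $\bar\sigma_k\in[\sigma_{k-1},\sqrt{1+\theta_{k-1}}\,\sigma_{k-1}]$.
For $\sigma_k=\bar\sigma_k,\mu\bar\sigma_k,\mu^2\bar\sigma_k,\dots$, put
$\theta_k=\sigma_k/\sigma_{k-1}$, $\tau_k=\beta\sigma_k$ and
\[
 \bar y^k=y^k+\theta_k(y^k-y^{k-1}),\qquad
 x^{k+1}=\prox^{M_k}_{\tau_kg}\big(x^k-\tau_kM_k^{-1}(K^*\bar y^k+\nabla h(x^k))\big),
\]
until $s^k:=x^{k+1}-x^k$ satisfies
\begin{equation}\label{eq:test}
 \tau_k\sigma_k\nm{Ks^k}^2+2\tau_k\big(h(x^{k+1})-h(x^k)-\ip{\nabla h(x^k)}{s^k}\big)
 \le\delta\nm{s^k}_{M_k}^2 .
\end{equation}
\end{enumerate}
\end{algorithm}

After $N$ iterations the current point is $(x^{N+1},y^N)$. We study
\[
 r_N:=\dist\big(0,T(x^{N+1},y^N)\big).
\]

Suppose that $M_k\succeq\alpha I$ with $\alpha>0$, and let $\sigma_*>0$ satisfy
$\beta(\sigma_*^2\nm K^2+\sigma_*L)\le\delta\alpha$. Every trial step
$\sigma_k\le\sigma_*$ passes \eqref{eq:test}. Hence the line search terminates,
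and $\sigma_k\ge\min\{\sigma_0,\mu\sigma_*\}$ by induction. An upper bound on the
steps can always be enforced by capping $\bar\sigma_k$ at a number
$\sigma_+\ge\sigma_0$. This needs no knowledge of $\nm K$ or $L$.

\section{Convergence Analysis of the Last Iterate}

\begin{assum}\label{ass}
There are $\alpha,C_M>0$ and $\omega_k\ge0$ with $\Omega:=\sum_k\omega_k<\infty$
such that, for all $k$,
\[
 \alpha I\preceq M_k\preceq C_MI,\qquad
 (1+\omega_k)^{-1}M_k\preceq M_{k+1}\preceq(1+\omega_k)M_k .
\]
\end{assum}

\begin{remark}
In \cite{WFO} the second condition is replaced by $M_{k+1}\preceq(1+\eta_k)M_k$
with summable $\eta_k\ge0$. This implies Assumption~\ref{ass}. Indeed, the matrices
$M_k/\prod_{i<k}(1+\eta_i)$ decrease, so the norms of their increments sum to at
most $\operatorname{tr}M_1$. It follows that $\omega_k=\nm{M_{k+1}-M_k}/\alpha$
is summable.
\end{remark}

Let $\MM_k:=\operatorname{diag}(M_k/\beta,I)$ on $X\times Y$, and let
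$\nm\cdot_k$ be the corresponding norm. Put
\[
 z^k:=(x^k,y^k),\quad w^k:=(x^{k+1},\bar y^k),\quad a_k:=\nm{w^k-z^k}_k,\quad
 c_k:=\theta_k\sigma_k,\quad S_k:=\sigma_k+c_k .
\]
The initial error is measured as in \cite{WFO}, by
\[
 \Delta^2:=\nm{z^1-\hat z}_1^2+2c_1D_{\hat z}(y^0).
\]
The letter $C$ denotes constants that depend only on $\delta,\beta,\alpha,C_M,\Omega$,
on upper bounds for $\nm K$ and $L$, and on the bounds for the steps. They have
no further dependence on the problem, its dimension or $N$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}, the following hold for all $k\ge1$.
\begin{enumerate}
\item[(i)] For every $u\in\dom g\times\dom f^*$,
\[
 \sigma_kP_u(x^{k+1})+S_kD_u(y^k)-c_kD_u(y^{k-1})
 \le\tfrac12\nm{z^k-u}_k^2-\tfrac12\nm{z^{k+1}-u}_k^2-\tfrac{1-\delta}2a_k^2 .
\]
\item[(ii)] $\nm{z^{k+1}-z^k}_k\le2a_k$, and there is $v_k\in T(x^{k+1},y^k)$ with
$r_k\le\nm{v_k}\le Ca_k$.
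\item[(iii)] $\nm{z^k-\hat z}_k^2\le e^\Omega\Delta^2$ and
$(1-\delta)\sum_ja_j^2\le e^\Omega\Delta^2$.
\end{enumerate}
\end{lemma}
See Section~\ref{pf:basic} for the proof. Parts (ii) and (iii) give the
best-iterate bound $\min_{k\le N}r_k\le C\Delta N^{-1/2}$. They give no rate for
$r_N$ itself. The next two theorems do.

\begin{theorem}\label{thm:general}
There is an absolute constant $c>0$ with the following property. Let
Assumption~\ref{ass} hold, and let the accepted steps of Algorithm~\ref{alg}
satisfy $0<\sigma_-\le\sigma_k\le\sigma_+$ for $0\le k\le N$. Then
\[
 r_N\le C\Delta N^{-\vartheta}\qquad\text{with}\qquad
 \vartheta=\frac{c\,(1-\delta)^2}{\log^4(3\sigma_+/\sigma_-)} .
\]
\end{theorem}
This is proved in Section~\ref{pf:general}. For constant steps the same method
yields a much better exponent.

\begin{theorem}\label{thm:constant}
Let $M_k\equiv M$, and let the accepted steps satisfy $\sigma_0=\dots=\sigma_N$.
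Then for every $0<\vartheta<(1-\delta)^2/2$,
\[
 r_N\le C\Delta N^{-\vartheta},
\]
where $C$ also depends on $\vartheta$.
\end{theorem}
This is proved in Section~\ref{pf:constant}.

\begin{corollary}\label{cor:gap}
Under the assumptions of either theorem, and with its exponent $\vartheta$,
\[
 P_{\hat z}(x^{N+1})+D_{\hat z}(y^N)\le C\Delta^2N^{-\vartheta}.
\]
If $\dom f^*$ has finite diameter $d_f$, then also
$\Phi(x^{N+1})-\min\Phi\le C\Delta(\Delta+d_f)N^{-\vartheta}$.
\end{corollary}
See Section~\ref{pf:gap} for the proof.

\textbf{Idea of the proofs.} Up to a term that accounts for the extrapolation, we
follow the quantity
\[
 E_k(\ell)=\inf\big\{\tfrac12\nm{z^{k+1}-u}^2+\tfrac\ell2\nm\zeta^2:\ \zeta\in T(u)\big\}.
\]
The choice $u=\hat z$ shows that it starts at $O(\Delta^2)$ for every $\ell$. If
$u$ is advanced by an exact resolvent step, then $E_k$ drops by a multiple of
$a_k^2$, provided that $\ell$ is lowered by a constant. A choice of $u$ near the
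current iterate shows that $E_k(\ell)$ is at most a multiple of $\ell a_k^2$, in
an averaged sense. We take $\ell$ proportional to the number of \emph{remaining}
iterations. Step $k$ then reduces $E_k$ by a factor of about $1-\eta/(N-k)$ for
some $\eta>0$, and the product of these factors is of order $N^{-\eta}$.

\section{Lower Bounds}

Both examples use $h=0$, $M_k=I$ and $\beta=\sigma_0=\theta_0=1$. They therefore
apply to the original method of \cite{MP}.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1)$ and $N\ge32/\delta$. There is a problem \eqref{eq:problem} of
dimension $O(N)$, with $g$ the indicator of a polyhedron, $f=2\nm\cdot$, and $K$
diagonal of norm $3$, together with a starting point with $\Delta\le2$, such that
the trial step $\bar\sigma_k=1$ is accepted for $k=1,\dots,N$ and
\[
 \min\big\{r_N,\ \Phi(x^{N+1})-\min\Phi\big\}\ge\tfrac15\,N^{-1/2+\delta/40000}.
\]
\end{theorem}
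The construction is in Section~\ref{pf:lower}. Every step rule capped at
$\sigma_+=1$ produces this run.

The test \eqref{eq:test} sees only the total step. A slow oscillation can
therefore hide a small unstable component. The polyhedron transfers energy from
that component to a faster oscillation. This raises the total speed, so the test
now tolerates a larger unstable component. The process is repeated about
$\log N$ times, and each round increases the speed by a factor $1+\Theta(\delta)$.

\begin{corollary}
Consider all problems with $\nm K\le3$ and $L\le1$, and all runs with $M_k=I$ and
$\beta=\sigma_0=\dots=\sigma_N=1$. Let $\vartheta^*(\delta)$ be the supremum of the
exponents $\vartheta$ for which $r_N\le C\Delta N^{-\vartheta}$ holds on this class
with one constant for all $N$. Then
\[
 \frac12-\delta\ <\ \frac{(1-\delta)^2}2\ \le\ \vartheta^*(\delta)\ \le\ \frac12-\frac{\delta}{40000}.
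\]
\end{corollary}
This is immediate from Theorems~\ref{thm:constant} and~\ref{thm:lower}. Finally,
the upper bound on the steps in Theorem~\ref{thm:general} cannot be dropped.

\begin{proposition}\label{prop:nocap}
Let $\delta,\mu\in(0,1)$, and use the rule
$\bar\sigma_k=\sqrt{1+\theta_{k-1}}\,\sigma_{k-1}$. For every $N\ge3$ there is a
problem with $X=\mathbb R^2$, $Y=\mathbb R$, piecewise linear $g$, $f^*=0$ and
$\nm K=1$, together with a starting point with $\Delta=3$, such that
$r_N\ge\sqrt\delta/7$.
\end{proposition}
See Section~\ref{pf:nocap} for the proof.

\section{Conclusion}

With bounded steps and metrics of summable variation, the last iterate of the
primal-dual line search has a polynomial rate. For a fixed metric and constant
accepted steps, its worst-case exponent falls short of $1/2$ by an amount
proportional to the tolerance. The exponent $1/2$ is recovered by returning the
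iterate with the smallest $a_k$.

Several points remain open. We have not determined $\vartheta^*(\delta)$ exactly,
and the absolute constants in Theorems~\ref{thm:general} and~\ref{thm:lower} are
very small. We do not know whether the best exponent really depends on
$\sigma_+/\sigma_-$. Our examples depend on $N$, so they rule out uniform bounds
but not a faster asymptotic rate on a fixed problem. Finally, we keep the metric
assumption of \cite{WFO}, which plain L-BFGS updates need not satisfy.

\appendix
\section{Preliminaries}

We use the identity $2\ip{a-b}{c-a}=\nm{b-c}^2-\nm{a-b}^2-\nm{a-c}^2$. We also use
Minty's theorem \cite[Theorem~21.1]{BC}: if $T$ is maximal monotone and $t>0$,
then every point can be written as $u+t\zeta$ with $\zeta\in T(u)$.

For $u$ and $z'=(x',y')$ in $\dom g\times\dom f^*$, the subgradient inequalities give
\begin{equation}\label{eq:sandwich}
\begin{aligned}
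 P_u(x')+D_u(y')&\ge\ip{\zeta}{z'-u}&&\text{if }\zeta\in T(u),\\
 P_u(x')+D_u(y')&\le\ip{\zeta'}{z'-u}&&\text{if }\zeta'\in T(z').
\end{aligned}
\end{equation}
The step rule gives $\theta_k^2\le1+\theta_{k-1}$. Hence $\theta_k\le2$ and
\begin{equation}\label{eq:steps}
 c_{k+1}\le S_k,\qquad c_k\le\tfrac23S_k,\qquad \sigma_k\le S_k\le3\sigma_k .
\end{equation}

Values of $T$ and gradients of affine functions are measured in the dual norm
$\nm\zeta_{k,*}:=\nm{\MM_k^{-1/2}\zeta}$. From $k$ to $k+1$, the squares of both
norms change by a factor of at most $1+\omega_k$. In an argument that involves
only one metric, we may assume $\MM_k=I$. To do so, multiply points by
$\MM_k^{1/2}$ and dual vectors by $\MM_k^{-1/2}$. This preserves all pairings and
maximal monotonicity.

\section{Collection of Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{pf:basic}

(i) We follow \cite{MP,WFO}. Write $u=(x,y)$, $s=s^k$ and
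$H=h(x^{k+1})-h(x^k)-\ip{\nabla h(x^k)}{s}\ge0$. The test \eqref{eq:test} reads
\begin{equation}\label{eq:test2}
 \tfrac12\sigma_k^2\nm{Ks}^2+\sigma_kH\le\tfrac\delta{2\beta}\nm s_{M_k}^2 .
\end{equation}
We have $-M_ks/\tau_k-K^*\bar y^k-\nabla h(x^k)\in\partial g(x^{k+1})$. Together
with the convexity of $h$, this yields
\begin{multline}\label{eq:primal}
 \sigma_k\big[(g+h)(x^{k+1})-(g+h)(x)+\ip{K^*\bar y^k}{x^{k+1}-x}\big]\\
 \le\tfrac1{2\beta}\big(\nm{x^k-x}_{M_k}^2-\nm{x^{k+1}-x}_{M_k}^2-\nm s_{M_k}^2\big)+\sigma_kH .
\end{multline}
Put $q_k=(y^k-y^{k-1})/\sigma_{k-1}$ and $\xi_k=Kx^k-q_k\in\partial f^*(y^k)$. Add
the three inequalities
\begin{align*}
 f^*(y^{k+1})-f^*(y)&\le\ip{\xi_{k+1}}{y^{k+1}-y},\\
 f^*(y^k)-f^*(y^{k+1})&\le\ip{\xi_k}{y^k-y^{k+1}},\\
 \theta_k\big(f^*(y^k)-f^*(y^{k-1})\big)&\le\ip{\xi_k}{\bar y^k-y^k}.
\end{align*}
Since $\sigma_kq_{k+1}=y^{k+1}-y^k$ and $\sigma_kq_k=\bar y^k-y^k$, we obtain
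\begin{align*}
 &\sigma_k\big[(1+\theta_k)f^*(y^k)-\theta_kf^*(y^{k-1})-f^*(y)-\ip{Kx^{k+1}}{\bar y^k-y}\big]\\
 &\qquad\le\ip{y^{k+1}-y^k}{y-y^{k+1}}+\ip{\bar y^k-y^k+\sigma_kKs}{y^{k+1}-\bar y^k}\\
 &\qquad\le\tfrac12\big(\nm{y^k-y}^2-\nm{y^{k+1}-y}^2-\nm{\bar y^k-y^k}^2+\sigma_k^2\nm{Ks}^2\big).
\end{align*}
Adding \eqref{eq:primal} and using \eqref{eq:test2} proves (i).

(ii) Monotonicity of $\partial f^*$ gives $\ip{\xi_{k+1}-\xi_k}{q_{k+1}}\ge0$, so
$\nm{q_{k+1}}\le\nm{q_k+Ks}$. By \eqref{eq:test2},
\[
 \nm{y^{k+1}-y^k}\le\nm{\bar y^k-y^k}+\beta^{-1/2}\nm s_{M_k}\le\sqrt2\,a_k ,
\]
which implies the first claim. For the second, take
\[
 v_k=\big(-M_ks/\tau_k-K^*(\bar y^k-y^k)+\nabla h(x^{k+1})-\nabla h(x^k),\ -q_k-Ks\big).
\]

(iii) Let $G_k=\frac12\nm{z^k-\hat z}_k^2+c_kD_{\hat z}(y^{k-1})$, so that
$G_1=\Delta^2/2$. By (i) and \eqref{eq:steps},
$G_{k+1}\le(1+\omega_k)(G_k-\frac{1-\delta}2a_k^2)$. Divide by
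$\prod_{i\le k}(1+\omega_i)\le e^\Omega$ and sum. \qed

\subsection{Averaged inequalities}\label{pf:average}

The term $-c_kD_u(y^{k-1})$ in Lemma~\ref{lem:basic}(i) telescopes only if $u$ is
fixed. We remove it by averaging, so that $u$ can move.

Fix $N$, and let $\sigma_-\le\sigma_k\le\sigma_+$ for $0\le k\le N$. Redefine
$c_{N+1}:=\sigma_N$, so that nothing depends on the step $\sigma_{N+1}$. By
\eqref{eq:steps},
\[
 W_k:=S_k-c_{k+1}\in[0,S_k],\qquad \rho_k:=c_k/S_{k-1}\in(0,1].
\]
Define points $Z_k$ and \emph{affine} functions $A_k$ by $Z_1=(x^2,y^1)$,
$A_1(u)=\ip{v_1}{Z_1-u}$ and, for $2\le k\le N$,
\begin{align}
 S_kZ_k&=c_kZ_{k-1}+\sigma_kw^k,\label{eq:Z}\\
 S_kA_k(u)&=c_kA_{k-1}(u)+\tfrac12\nm{z^k-u}_k^2-\tfrac12\nm{z^{k+1}-u}_k^2-\tfrac{1-\delta}2a_k^2 .
 \label{eq:A}
\end{align}
Since $c_ky^{k-1}+\sigma_k\bar y^k=S_ky^k$, we have $Z_k=(X_k,y^k)$ with
$X_k\in\dom g$. Write
\[
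 S_kA_k(u)=\ip{U_k}{Z_k-u}+\varepsilon_k,\qquad l_k:=z^{k+1}-Z_k .
\]
Put $\nu:=1/\log(3\sigma_+/\sigma_-)\in(0,1)$ and
$\pi_k:=(\sigma_-/S_k)^\nu\in[\frac13,1]$. The size of the recent steps is
measured by
\[
 B_k:=\pi_k\nm{U_k}_{k,*}^2+\nm{l_k}_k^2+\tfrac\nu{24}\pi_k\varepsilon_k+a_k^2 .
\]
A superscript $+$ on a quantity with index $k$ means that the norms displayed in
its definition are taken with index $k+1$. The objects
$A_k,U_k,l_k,\varepsilon_k,a_k$ stay unchanged.

\begin{lemma}\label{lem:average}
For $1\le k\le N$ we have $\varepsilon_k\ge0$ and
\begin{equation}\label{eq:cert}
 A_k(u)\ge\ip{\zeta}{Z_k-u}\qquad\text{whenever }\zeta\in T(u).
\end{equation}
For $2\le k\le N$ we have
\begin{equation}\label{eq:B}
 (1+\tfrac\nu{12})B_k\le B_{k-1}^++\tfrac{65}\nu a_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
We claim that $P_u(X_k)+D_u(y^k)\le A_k(u)$ on $\dom g\times\dom f^*$. For $k=1$
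this is \eqref{eq:sandwich}. The induction step follows from
Lemma~\ref{lem:basic}(i) and
$S_kP_u(X_k)\le c_kP_u(X_{k-1})+\sigma_kP_u(x^{k+1})$. The choice $u=Z_k$ gives
$\varepsilon_k\ge0$, and \eqref{eq:sandwich} gives \eqref{eq:cert}.

For \eqref{eq:B}, assume $\MM_k=I$. By \eqref{eq:Z}, both $\nm{Z_k-Z_{k-1}}$ and
$\nm{z^k-Z_k}$ are at most $\nm{l_{k-1}}+a_k$. From \eqref{eq:Z}, \eqref{eq:A}
and Lemma~\ref{lem:basic}(ii),
\begin{align}
 U_k&=\rho_kU_{k-1}+z^k-z^{k+1},\label{eq:U}\\
 \nm{l_k}&\le\tfrac23\nm{l_{k-1}}+3a_k,\notag\\
 \varepsilon_k&\le\rho_k\varepsilon_{k-1}+\nm{U_{k-1}}\nm{Z_k-Z_{k-1}}+\tfrac12\nm{z^k-Z_k}^2 .\notag
\end{align}
The factor $\rho_k$ can equal $1$, but the weights $\pi_k$ restore a contraction:
\[
 \pi_k\rho_k\le\pi_k\rho_k^\nu=\pi_{k-1}(c_k/S_k)^\nu\le(1-\tfrac\nu3)\pi_{k-1}.
\]
Young's inequality, with parameter $\nu/6$ in the first line, now gives
\begin{align*}
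 \pi_k\nm{U_k}^2&\le(1-\tfrac\nu6)\pi_{k-1}\nm{U_{k-1}}^2+\tfrac{28}\nu a_k^2,\\
 \nm{l_k}^2&\le\tfrac23\nm{l_{k-1}}^2+27a_k^2,\\
 \pi_k\varepsilon_k&\le(1-\tfrac\nu3)\pi_{k-1}\varepsilon_{k-1}
   +2\big(\pi_{k-1}\nm{U_{k-1}}^2+\nm{l_{k-1}}^2+a_k^2\big).
\end{align*}
Hence $B_k\le(1-\frac\nu{12})B_{k-1}^++\frac{57}\nu a_k^2$. Multiply by
$1+\frac\nu{12}$.
\end{proof}

Since $\pi_k\ge\frac13$, we also have
\begin{equation}\label{eq:simple}
 \nm{l_k}_k+\nm{U_k}_{k,*}\le2\sqrt{B_k},\qquad
 \nm{U_k}_{k,*}^2+2\nu\varepsilon_k\le144B_k .
\end{equation}

\subsection{The Lyapunov function}\label{pf:lyapunov}

Let $\lambda\ge0$ satisfy $2\lambda\le W_k$ for all $k\le N$. We will take
$\lambda=0$ for Theorem~\ref{thm:general}, and half the step for
Theorem~\ref{thm:constant}. For $\zeta\in T(u)$ put
$\tilde u:=u-\lambda\MM_k^{-1}\zeta$. For $\ell>0$ define
\begin{align*}
 Q_k(z)&:=\tfrac12\nm{z-z^{k+1}}_k^2+c_{k+1}A_k(z),\\
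 F_k(u,\zeta;\ell)&:=Q_k(\tilde u)+\tfrac\ell2\nm\zeta_{k,*}^2,
 \qquad E_k(\ell):=\inf\{F_k(u,\zeta;\ell):\zeta\in T(u)\}.
\end{align*}
Let $b_k:=l_k+(1-\lambda/S_k)\MM_k^{-1}U_k$. By \eqref{eq:simple},
$\nm{b_k}_k^2\le4B_k$.

\begin{lemma}\label{lem:E}
Let $1\le k\le N$.
\begin{enumerate}
\item[(i)] If $k\ge2$ and $t>0$, then
\[
 E_k(\ell)\le E_{k-1}^+(\ell+t)+\frac{W_k^2}{2t}\nm{b_k}_k^2-\frac{1-\delta}2a_k^2 .
\]
\item[(ii)] If $\ell\ge12S_k^2$ and $\zeta\in T(u)$, then
\[
 F_k(u,\zeta;\ell)\ge\tfrac14\nm{\tilde u-z^{k+1}}_k^2+\tfrac\ell4\nm\zeta_{k,*}^2-8S_k^2B_k/\ell .
\]
\item[(iii)] For every $p\ge1$,
\[
 E_k(\ell)\le\Big(\frac\ell{2S_k^2}+6p^2\Big)\Big(\nm{U_k}_{k,*}^2+\frac{2\varepsilon_k}p\Big)+\nm{l_k}_k^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\MM_k=I$, and write $S=S_k$, $W=W_k$. Since $\nabla A_k=-U_k/S$,
inequality \eqref{eq:cert} becomes
\begin{equation}\label{eq:cert2}
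 A_k(\tilde u)\ge\ip{\zeta}{Z_k-\tilde u+\lambda U_k/S}-\lambda\nm\zeta^2
 \qquad(\zeta\in T(u)).
\end{equation}

(i) By \eqref{eq:A} and \eqref{eq:U},
\begin{equation}\label{eq:Q}
 Q_k=Q_{k-1}^+-WA_k-\tfrac{1-\delta}2a_k^2,\qquad
 \nabla Q_{k-1}^+(z)=z-z^{k+1}-U_k .
\end{equation}
If $W=0$, the claim follows at once. Otherwise fix $\zeta\in T(u)$. Minty's
theorem provides $\zeta'\in T(u')$ with $u'+(W-\lambda)\zeta'=\tilde u$, that is,
$\tilde u'=\tilde u-W\zeta'$. By monotonicity,
\[
 0\le\ip{\zeta'-\zeta}{u'-u}
 =-\tfrac W2\big(\nm{\zeta'}^2-\nm\zeta^2\big)-\big(\tfrac W2-\lambda\big)\nm{\zeta'-\zeta}^2 .
\]
Thus $\nm{\zeta'}\le\nm\zeta$. Expanding the quadratic, and applying
\eqref{eq:cert2} to $(u',\zeta')$, we get
\begin{align*}
 Q_{k-1}^+(\tilde u')&=Q_{k-1}^+(\tilde u)-W\ip{\zeta'}{\tilde u-z^{k+1}-U_k}+\tfrac12W^2\nm{\zeta'}^2,\\
 A_k(\tilde u')&\ge\ip{\zeta'}{Z_k-\tilde u+\lambda U_k/S}+(W-\lambda)\nm{\zeta'}^2 .
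\end{align*}
Insert both in \eqref{eq:Q}. The terms $\ip{\zeta'}{\tilde u}$ cancel, and
$W-\lambda\ge W/2$, so
\[
 Q_k(\tilde u')\le Q_{k-1}^+(\tilde u)+W\ip{\zeta'}{b_k}-\tfrac{1-\delta}2a_k^2 .
\]
Now use $W\ip{\zeta'}{b_k}\le\frac t2\nm\zeta^2+\frac{W^2}{2t}\nm{b_k}^2$, add
$\frac\ell2\nm{\zeta'}^2\le\frac\ell2\nm\zeta^2$, and take the infimum over $(u,\zeta)$.

(ii) By \eqref{eq:cert2}, \eqref{eq:simple}, $c_{k+1}\le S$ and $\lambda\le S/2$,
\begin{align*}
 c_{k+1}A_k(\tilde u)
 &\ge-S\nm\zeta\big(\nm{\tilde u-z^{k+1}}+2\sqrt{B_k}\big)-\tfrac12S^2\nm\zeta^2\\
 &\ge-\tfrac14\nm{\tilde u-z^{k+1}}^2-\big(\tfrac32S^2+\tfrac\ell8\big)\nm\zeta^2-8S^2B_k/\ell .
\end{align*}
The claim follows because $\frac32S^2\le\frac\ell8$.

(iii) Choose $\zeta\in T(u)$ with $u+pS\zeta=Z_k$. Then \eqref{eq:cert} gives
$S^2\nm\zeta^2\le\ip{U_k}{S\zeta}+\varepsilon_k/p$, and hence
\[
 S^2\nm\zeta^2\le\Gamma:=\nm{U_k}^2+2\varepsilon_k/p .
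\]
Moreover, $\nm{Z_k-\tilde u}\le2pS\nm\zeta$. Therefore
\begin{align*}
 Q_k(\tilde u)&\le\nm{l_k}^2+\nm{Z_k-\tilde u}^2+\nm{U_k}\nm{Z_k-\tilde u}+\varepsilon_k\\
 &\le\nm{l_k}^2+5p^2\Gamma+\nm{U_k}^2+\varepsilon_k\le\nm{l_k}^2+6p^2\Gamma .
\end{align*}
Add $\frac\ell2\nm\zeta^2\le\ell\Gamma/(2S^2)$.
\end{proof}

Finally, $\varepsilon_1=0$, $U_1=S_1v_1$ and $l_1=(0,y^2-y^1)$. The choice
$(u,\zeta)=(\hat z,0)$ and Lemma~\ref{lem:basic}(ii), (iii) give
\begin{equation}\label{eq:start}
 B_1\le C\Delta^2,\qquad E_1(\ell)\le Q_1(\hat z)\le C\Delta^2\quad\text{for every }\ell>0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}\label{pf:general}

Take $\lambda=0$ and set
\[
 \gamma=\frac{(1-\delta)\nu}{130},\qquad\kappa=\frac{48}{\gamma\nu},\qquad
 \ell_k=\kappa\Big(9\sigma_+^2+\sum_{j=k+1}^NS_j^2\Big),\qquad
 \Psi_k=E_k(\ell_k)+\gamma B_k .
\]
Then $\ell_k\ge\kappa S_k^2$, $\kappa\ge12/\nu^2$ and $8/\kappa\le\gamma/2$. Apply
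Lemma~\ref{lem:E}(ii), and Lemma~\ref{lem:E}(iii) with $p=1/\nu$ together with
\eqref{eq:simple}. This gives
\begin{equation}\label{eq:two}
 \tfrac\gamma2B_k\le\Psi_k\le150\,\frac{\ell_k}{S_k^2}B_k .
\end{equation}

\emph{Change of metric.} By Lemma~\ref{lem:E}(ii), with $\ell=\ell_k$,
\[
 F_k^+\le F_k+\omega_k\big(\tfrac12\nm{u-z^{k+1}}_k^2+\tfrac{\ell_k}2\nm\zeta_{k,*}^2\big)
 \le F_k+2\omega_k(F_k+\gamma B_k).
\]
Hence $E_k^+(\ell_k)\le E_k(\ell_k)+2\omega_k\Psi_k$. Also,
$\gamma B_k^+\le\gamma(1+\omega_k)B_k\le\gamma B_k+2\omega_k\Psi_k$. Therefore
\begin{equation}\label{eq:change}
 E_k^+(\ell_k)+\gamma B_k^+\le(1+4\omega_k)\Psi_k .
\end{equation}

\emph{One iteration.} Use Lemma~\ref{lem:E}(i) with
$t=\kappa S_k^2=\ell_{k-1}-\ell_k$. The term with $b_k$ is then at most
$2B_k/\kappa$. Add $\gamma$ times \eqref{eq:B}. The terms $a_k^2$ cancel, and
$\gamma\nu/12=4/\kappa$. With \eqref{eq:change} we get
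\[
 \Psi_k+\tfrac2\kappa B_k\le(1+4\omega_{k-1})\Psi_{k-1}.
\]
Put $\eta=1/(75\kappa^2)<1$. By concavity of $t\mapsto t^\eta$ and \eqref{eq:two},
\[
 \Big(\frac{\ell_{k-1}}{\ell_k}\Big)^\eta\Psi_k
 \le\Big(1+\eta\frac{\kappa S_k^2}{\ell_k}\Big)\Psi_k
 \le\Psi_k+\tfrac2\kappa B_k\le(1+4\omega_{k-1})\Psi_{k-1}.
\]
Thus $\Psi_N\le e^{4\Omega}(\ell_N/\ell_1)^\eta\Psi_1$, where
$\ell_1/\ell_N\ge N\sigma_-^2/(9\sigma_+^2)$. By \eqref{eq:two} and
\eqref{eq:start},
\[
 a_N^2\le B_N\le C\Delta^2N^{-\eta}.
\]
Lemma~\ref{lem:basic}(ii) gives the theorem with $\vartheta=\eta/2$, which is an
absolute multiple of $(1-\delta)^2\nu^4$. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}\label{pf:constant}

Let $N\ge2$, let $\sigma$ be the common step, and assume $\MM_k=I$. Then
$c_k=W_k=\sigma$, $S_k=2\sigma$ and $\nu=1/\log3$. Take $\lambda=\sigma/2$, so that
$b_k=l_k+\frac34U_k$. Put $d_k=z^k-z^{k+1}$. Superscripts $x$ and $y$ denote
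components.

\emph{Step 1: estimates for $U_k$ and $b_k$.} Let $k\ge2$. By \eqref{eq:U},
$U_k=\frac12U_{k-1}+\frac12(2d_k)$. Convexity gives
\begin{equation}\label{eq:Uexact}
 \nm{U_k}^2\le4\nm{d_k}^2+\nm{U_{k-1}}^2-\nm{U_k}^2,
\end{equation}
and the same holds for each component.

In the dual component, $l_k^y=-d_k^y=\frac12U_{k-1}^y-U_k^y$. Hence
$2b_k^y=U_{k-1}^y-\frac12U_k^y$, and
\[
 4\nm{b_k^y}^2=\nm{d_k^y}^2+\tfrac34\big(\nm{U_{k-1}^y}^2-\nm{U_k^y}^2\big).
\]
In the primal component, $l_k^x=\frac12(l_{k-1}^x-d_k^x)$ and $l_1^x=0$. So
$l_k^x+\frac12U_k^x$ is halved in each iteration, and
$b_k^x=\frac14U_k^x+2^{-k}U_1^x$. By Lemma~\ref{lem:basic} and the recursion for
$U_k$, we have $\nm{U_k}\le C\Delta$. Put
$H_k=\frac14\nm{U_k^x}^2+\frac34\nm{U_k^y}^2$. Using \eqref{eq:Uexact} in the primal
component, we conclude that
\begin{equation}\label{eq:bexact}
 4\nm{b_k}^2\le\nm{d_k}^2+H_{k-1}-H_k+C\,2^{-k}\Delta^2 .
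\end{equation}

\emph{Step 2: weighted sums.} Let $\eta=2\vartheta$ and $\kappa=1/(2\sqrt\eta)$.
For a large number $n_0$, to be fixed below, and $1\le k\le N$, put
\[
 n_k=n_0+N-k,\qquad m_k=n_k^{-\eta},\qquad\Sigma=\sum_{k=1}^Nm_ka_k^2 .
\]
We write $o(1)$ for numbers that tend to $0$ as $n_0\to\infty$, uniformly in $k$,
$N$ and the problem. We write $\mathcal R$ for terms bounded by $Cm_1\Delta^2$,
where $C$ may depend on $\eta$ and $n_0$. The weights increase, and
\[
 (m_{k+1}-m_k)\,n_k=(\eta+o(1))\,m_k .
\]
For large $n_0$ we have the following facts.
\begin{itemize}
\item By \eqref{eq:B} and \eqref{eq:start}, $\sum_{k=1}^Nm_kB_k$ is at most an
absolute multiple of $\Sigma$, plus $\mathcal R$.
\item $\sum_{k=2}^{N-1}m_k\nm{d_k}^2\le\Sigma$. Indeed, $\nm{d_k^x}^2$ is the
primal part of $a_k^2$, and $\nm{d_k^y}^2$ is the dual part of $a_{k+1}^2$.
\item If $0\le G_k\le3B_k$, then summation by parts gives
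$\sum_{k=2}^{N-1}m_k(G_{k-1}-G_k)\le o(1)\Sigma+\mathcal R$. This applies to
$G_k=\nm{U_k}^2$ and to $G_k=H_k$.
\item $\sum_km_k2^{-k}\le Cm_1$, because $m_{k+1}\le\frac32m_k$.
\end{itemize}
Therefore \eqref{eq:Uexact} and \eqref{eq:bexact} imply
\begin{equation}\label{eq:sums}
 \sum_{k=1}^{N-1}m_k\nm{U_k}^2\le(4+o(1))\Sigma+\mathcal R,\qquad
 \sum_{k=2}^{N-1}m_k\nm{b_k}^2\le(\tfrac14+o(1))\Sigma+\mathcal R .
\end{equation}

\emph{Step 3: conclusion.} Let $\ell_k=\kappa\sigma^2n_k$ for $k<N$, let
$\ell_N=\ell_{N-1}/2$, and write $E_k=E_k(\ell_k)$. Lemma~\ref{lem:E}, with
$p=n_k^{1/3}$ in part (iii), gives
\begin{align*}
 E_k-E_{k-1}&\le\tfrac1{2\kappa}\nm{b_k}^2-\tfrac{1-\delta}2a_k^2&&(2\le k<N),\\
 E_N-E_{N-1}&\le o(1)B_N-\tfrac{1-\delta}2a_N^2,\\
 E_N&\ge-o(1)B_N,\\
 E_k&\le n_k\big(\tfrac\kappa8\nm{U_k}^2+o(1)B_k\big)&&(1\le k<N).
\end{align*}
Insert these bounds in the identity
\[
 m_NE_N=m_1E_1+\sum_{k=1}^{N-1}(m_{k+1}-m_k)E_k+\sum_{k=2}^Nm_k(E_k-E_{k-1}).
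\]
With \eqref{eq:sums} and \eqref{eq:start}, this yields
\[
 \Big(\frac{1-\delta}2-\frac{\eta\kappa}2-\frac1{8\kappa}-o(1)\Big)\Sigma\le\mathcal R .
\]
The bracket equals $\frac12(1-\delta-\sqrt\eta)-o(1)$. Since $\eta<(1-\delta)^2$,
we can fix $n_0\ge1$, depending only on $\delta$ and $\eta$, so that it is
positive. Then
\[
 n_0^{-\eta}a_N^2\le\Sigma\le Cm_1\Delta^2\le C\Delta^2N^{-\eta},
\]
and Lemma~\ref{lem:basic}(ii) completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}\label{pf:gap}

Let $z'=(x^{N+1},y^N)$. Lemma~\ref{lem:basic}(iii) gives $\nm{z'-\hat z}\le C\Delta$.
For $u=(x,y)\in\dom g\times\dom f^*$, inequality \eqref{eq:sandwich} gives
\[
 \mathcal L(x^{N+1},y)-\mathcal L(x,y^N)=P_u(x^{N+1})+D_u(y^N)\le r_N\nm{z'-u}.
\]
The choice $u=\hat z$ proves the first claim. For the second, take $x=\hat x$,
use $\mathcal L(\hat x,y^N)\le\min\Phi$, and take the supremum over
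$y\in\dom f^*$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

The auxiliary notation of the previous proofs is not used here.

\emph{Step 1: reduction to a trajectory.} We will choose a positive diagonal
matrix $K$ and points $y^0,\dots,y^{N+1}$ of norm less than $2$. Put
\[
 x^k=K^{-1}(y^k-y^{k-1})\quad(1\le k\le N+1),\qquad
 n^k=x^k-x^{k+1}-K(2y^k-y^{k-1})\quad(1\le k\le N).
\]
Let $g$ be the indicator of the polyhedron
\[
 \mathcal P=\{x:\ \ip{n^k}{x-x^{k+1}}\le0,\ k=1,\dots,N\}.
\]
Suppose that
\begin{equation}\label{eq:need}
 0,x^1,\dots,x^{N+1}\in\mathcal P\qquad\text{and}\qquad
 \nm{Ks^k}^2\le\delta\nm{s^k}^2\quad(1\le k\le N).
\end{equation}
Then $n^k$ is normal to $\mathcal P$ at $x^{k+1}$. So $x^{k+1}$ is the projection
of $x^k-K(2y^k-y^{k-1})$ onto $\mathcal P$. The function $f^*$ is the indicator of
the ball of radius $2$, so $y^k=\prox_{f^*}(y^{k-1}+Kx^k)$. Hence
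Algorithm~\ref{alg} produces these points and accepts every unit step. The origin
is a saddle point, and
\begin{equation}\label{eq:reslower}
 r_N\ge\nm{Kx^{N+1}},\qquad\Phi(x^{N+1})-\min\Phi=2\nm{Kx^{N+1}} .
\end{equation}

\emph{Step 2: stages.} Let $p\ge1$ be the least integer with $4^{-p}\le\delta/2$.
Define the integer $J$ by $4^{p+J}\le N<4^{p+J+1}$. Since $4^{p+1}<32/\delta\le N$,
we have $J\ge1$ and $J>\log_4(\delta N/32)$. For $j=1,\dots,J$ put
\[
 m_j=4^{p+J-j},\qquad k_{J+1}=N,\qquad k_j=k_{j+1}-m_j-1 .
\]
Then $N-k_j\le2m_j\le N/2$. \emph{Stage $j$} consists of the indices
$k_j\le k<k_{j+1}$. Put also $m_0=N$ and $k_0=0$. With $\gamma=\delta/10^4$, define
\[
 I_0=1/N,\qquad\Sigma_j=I_0+\dots+I_j,\qquad I_j=\gamma\Sigma_{j-1}\quad(j\ge1).
\]
Thus $\Sigma_j=(1+\gamma)^j/N$. The space $X=Y$ is the product of $J+1$ planes,
each identified with $\mathbb C$, and one copy of $\mathbb R^{N+2}$.

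\emph{Step 3: the oscillating blocks.} On plane $j\in\{0,\dots,J\}$, let $K$ be
multiplication by $\varphi=m_j^{-1/2}$. Note that $\varphi^2\le\min\{\delta/2,1/4\}$.
Put
\[
 a=\sqrt{I_j}/\varphi,\qquad\varrho=1-\varphi^2+\mathrm i\varphi\sqrt{1-\varphi^2}.
\]
Then $|\varrho|^2=1-\varphi^2$ and $|\varrho-1|=\varphi$. Let $\chi(t)=3t^2-2t^3$ on
$[0,1]$, extended by $0$ to the left and by $1$ to the right. On this plane set
\[
 y^k=t_k\varrho^{\,k-k_j},\qquad
 t_k=\begin{cases}a,&j=0,\\ a\,\chi\big((k-k_j)/m_j\big),&j\ge1.\end{cases}
\]
The definition of $n^k$ gives
\begin{align*}
 -\varphi n^k&=y^{k+1}-2(1-\varphi^2)y^k+(1-\varphi^2)y^{k-1}\\
 &=\varrho^{\,k-k_j}\big[\varrho\,(t_{k+1}-2t_k+t_{k-1})+(\varrho-\bar\varrho)(t_k-t_{k-1})\big].
\end{align*}
So $n^k$ vanishes on plane $0$, and on plane $j\ge1$ it vanishes outside stage $j$.

We have $|t_k-t_{k-1}|\le\frac32a\varphi^2$, $|t_{k+1}-2t_k+t_{k-1}|\le6a\varphi^4$ and
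$|\varrho-\bar\varrho|\le2\varphi$. It follows that $|n^k|\le6a\varphi^2$ and
$|x^i|\le\frac32a\varphi+a\le2a$. Hence
\begin{equation}\label{eq:osc}
 \ip{n^k}{x-x^{k+1}}\le24I_j\quad\text{on plane $j$, for }x\in\{0,x^1,\dots,x^{N+1}\}.
\end{equation}
Now let $j=0$ and $k\ge1$, or let $j\ge1$ and $k\ge k_{j+1}$. Then the amplitude is
constant from index $k-1$ on, so $|s^k|=|Kx^k|$ for $k\le N$. Since
$1-\varphi^2\ge4^{-\varphi^2}$ and $N-k_j\le2m_j$,
\begin{equation}\label{eq:speed}
 |Kx^k|^2=I_j(1-\varphi^2)^{k-1-k_j}\ge I_j/16\quad\text{on plane $j$, for such }k\le N+1 .
\end{equation}

\emph{Step 4: the unstable block.} On $\mathbb R^{N+2}$, with orthonormal basis
$e_0,\dots,e_{N+1}$, let $K=3I$ and $y^k=b_ke_k$. Here $b_k=6\sqrt{I_{j(k)}}$, and
$j(k)$ is the stage of $k$. We set $j(k)=1$ for $k<k_1$ and $j(k)=J$ for $k\ge N$.
Then $b_k^2\le b_{k+1}^2\le2b_k^2$, and on this block
\[
 3x^i=b_ie_i-b_{i-1}e_{i-1},\qquad 3n^k=8b_{k-1}e_{k-1}-16b_ke_k-b_{k+1}e_{k+1}.
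\]
For $i=k-1,\,k,\,k+1,\,k+2$, the number $9\ip{n^k}{x^i}$ equals
\[
 8b_{k-1}^2,\qquad-16b_k^2-8b_{k-1}^2,\qquad16b_k^2-b_{k+1}^2,\qquad b_{k+1}^2,
\]
respectively, and it vanishes for all other $i$. The third value is at least
$14b_k^2$, and the others are at most $8b_k^2$. So for $x=0$, and for $x=x^i$ with
$i\ne k+1$,
\begin{equation}\label{eq:gen}
 \ip{n^k}{x-x^{k+1}}\le-\tfrac23b_k^2=-24I_{j(k)}\quad\text{on this block}.
\end{equation}
On this block we also have $\nm{Ks^k}^2=b_{k+1}^2+4b_k^2+b_{k-1}^2\le7b_k^2$.

\emph{Step 5: verification.} For each $k$, plane $j(k)$ is the only plane on which
$n^k$ can be nonzero. Adding \eqref{eq:osc} and \eqref{eq:gen} proves the first
part of \eqref{eq:need}. By \eqref{eq:speed}, $\nm{s^k}^2\ge\Sigma_{j(k)-1}/16$. Thus
\[
 \nm{Ks^k}^2\le\tfrac\delta2\nm{s^k}^2+252\,\gamma\,\Sigma_{j(k)-1}
 \le\big(\tfrac\delta2+4032\gamma\big)\nm{s^k}^2\le\delta\nm{s^k}^2,
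\]
which is the second part.

Since $m_j\le4^{-j}N$, the squared amplitudes satisfy
$\sum_{j\ge1}I_jm_j\le\gamma/2$. In particular, $b_k^2\le18\gamma$. On plane $0$ we
have $a=1$ and $|x^1|=1$, and on the other planes $x^1=0$. Hence $\nm{y^k}^2<2$ for
all $k$, and $\nm{x^1}^2<2$. Since $D_{\hat z}(y^0)=0$, this gives $\Delta\le2$.

Finally, \eqref{eq:speed} and $\log_4(1+\gamma)\ge\gamma/2$ yield
\[
 \nm{Kx^{N+1}}^2\ge\frac{(1+\gamma)^J}{16N}\ge\frac{(\delta N/32)^{\gamma/2}}{16N}
 \ge\frac1{25}N^{-1+\gamma/2}.
\]
The last step uses $\delta\log(32/\delta)\le\log32$. Now \eqref{eq:reslower} proves
the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:nocap}}\label{pf:nocap}

Put $n=N-1\ge2$. Let $\sigma_1,\dots,\sigma_n$ be the steps that the rule produces
when no trial is rejected. They satisfy $\sqrt2\le\theta_k\le2$. Set
\[
 \varepsilon=\Big(\sum_{k=1}^{n-1}\sigma_k\Big)^{-1},\qquad
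 t=\frac{\sqrt\delta\,\varepsilon}{2\sigma_n}.
\]
Then $\sqrt2-1\le\varepsilon\sigma_n\le2$, $\sigma_n\ge2$ and $t\le\varepsilon/2$. Take
\[
 Kx=x_2,\qquad g(x)=\max\{-\varepsilon x_1,\ -\tfrac\varepsilon2x_1-tx_2,\ -\varepsilon\},\qquad
 x^1=(-1,0),\quad y^0=0 .
\]
The pair $\hat x=(2,0)$, $\hat y=0$ is a saddle point, and $\Delta=3$.

The first piece of $g$ is active on $\{x_1\le0,\ x_2=0\}$. So for $k<n$ we get
$x^{k+1}=x^k+\sigma_k(\varepsilon,0)$ and $y^{k+1}=0$. These steps are accepted,
because $Ks^k=0$. Thus $x^n=0$.

At the point $\sigma_n(\varepsilon/2,t)$ the second piece is active, because
$\sigma_n(\varepsilon^2/4+t^2)\le\sigma_n\varepsilon^2/2\le\varepsilon$. Hence this point is
$x^{n+1}$. It is accepted, since
$\sigma_n^4t^2=\delta\sigma_n^2\varepsilon^2/4\le\delta\nm{s^n}^2$.

The next dual step gives $y^N=\sigma_n^2t=\sqrt\delta\,\varepsilon\sigma_n/2$. Every
subgradient of $g$ has its second coordinate in $[-t,0]$. So, whatever $x^{N+1}$ is,
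\[
 r_N\ge y^N-t\ge\tfrac34y^N\ge\tfrac38(\sqrt2-1)\sqrt\delta\ge\sqrt\delta/7 .
\]
\qed

\end{document}
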